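# Cross-Validation Inside the Bag: What the Bagged Histogram Selects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bagged histogram of Bourel and Cugliari chooses its bin width by cross-validation on each bootstrap sample, whereas its consistency proof keeps the width fixed. We determine what this algorithm selects. The ties in a bootstrap sample cancel the usual penalty of cross-validation exactly, so higher-order terms decide the outcome. When up to $n$ bins are allowed, least squares cross-validation makes the bagged histogram inconsistent for every density of bounded variation that is bounded away from zero. Likelihood cross-validation makes it consistent, with risk of exact order $(\log n/n)^{1/3}$. Both results belong to a phase diagram for the density power divergences, with transitions at $\beta=2/3$ and $\beta=1$, for which we give all leading constants. We also find the limiting coverage of the associated percentile intervals. It does not depend on the density, and it exceeds 97% at the nominal level 95%.

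**Keywords:** density estimation, bagging, histogram, cross-validation, ties, variability bands.

## 1 Introduction

Bagging a histogram with a fixed grid has little effect, because the bootstrap mean of the resampled histogram is the original one. The estimator BagHist (Bourel and Ghattas, 2012; Bourel and Cugliari, 2018) differs from a histogram because its grid changes between resamples. In the algorithm of Bourel and Cugliari the bin width is recomputed on every bootstrap sample, and their experiments do this by cross-validation. Their consistency theorem, however, concerns one deterministic width $h$ with $h\to0$ and $nh\to\infty$. What width does the algorithm actually select, and is the resulting estimator consistent?

On the original sample, cross-validation of histograms is well understood (Rudemo, 1982; Celisse, 2014). On a bootstrap sample, a point that is left out often leaves a copy of itself behind. Silverman (1986, §3.4.3) showed that sufficiently many ties drive the least squares bandwidth of a kernel estimator to zero. Steck and Jaakkola (2003) computed the first-order bias of likelihood criteria on bootstrap samples. Binder and Schumacher (2008) and Janitza et al. (2016) documented the resulting preference for complex models. The theory of bagged bandwidths avoids ties by subsampling without replacement (Hall and Robinson, 2009; Barreiro-Ures et al., 2021).

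For the histogram these first-order arguments are inconclusive, since the effect of the ties equals the penalty. We show that the selection is determined by a higher-order penalty competing with the extreme values of the noise in the criterion. Suppose that the number of bins on $[0,1]$ is chosen in $\{1,\dots,n\}$ and that $B$ resamples are averaged. Then the mean integrated squared error (MISE) is asymptotic to

$$
\frac23+\frac4{3B}\quad\text{for least squares},\qquad
\Big(\frac23+\frac4{3B}\Big)\Big(\frac{\log n}{2n(\int 1/f)^2}\Big)^{1/3}\quad\text{for likelihood}.
$$

The smoothness of $f$ does not appear in either formula. To our knowledge, neither the order of the selected width nor the consistency of the algorithm had been established for either criterion.

Section 2 fixes the notation and the criteria. Section 3 gives the selected number of bins and the risk. Section 4 returns to the published experiments and obtains the coverage of the percentile intervals. Section 5 concludes, and the Appendix proves a lemma on extreme values.

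## 2 Some cross-validation criteria

Throughout, $X_1,\dots,X_n$ are independent with a density $f$ on $[0,1]$ that has **bounded variation** and satisfies $\inf f>0$. We write $\|\cdot\|$ for the $L^2$ norm. The positive constants $c,C$ do not depend on $n$ or $m$.

- *Histogram.* Divide $[0,1]$ into $m$ equal bins $I_{m,j}$, with probabilities $p_j$ and counts $\nu_j$. On $I_{m,j}$ the histogram $\hat f_m$ equals $m\nu_j/n$, and its mean $f_m$ equals $mp_j$. Bounded variation gives
$$
\|f-f_m\|_1\le C/m,\qquad \Delta_m:=\|f-f_m\|^2\le C/m. \tag{1}
$$

- *Criteria.* Fix $\beta\ge0$. Put $\ell(t)=t^\beta/\beta$ if $\beta>0$, and $\ell(t)=\log t$ if $\beta=0$. Leave-one-out cross-validation for the density power divergence of Basu et al. (1998) maximizes
$$
\mathrm{CV}(m)=\frac1n\sum_{j:\,\nu_j>0}\nu_j\,\ell\Big(\frac{m(\nu_j-1)}{n-1}\Big)-\frac1{1+\beta}\int\hat f_m^{\,1+\beta}.
$$
The case $\beta=0$ is likelihood cross-validation and the case $\beta=1$ is least squares cross-validation.

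- *Overlap of two grids.* Let $I_m(x)$ be the bin containing $x$, and let $\{\cdot\}$ denote the fractional part. If $m\to\infty$ and $m'/m\to1$, then uniformly in $x\in[0,1)$,
$$
m\,|I_m(x)\cap I_{m'}(x)|=1-\big|\{mx\}-\{m'x\}\big|+o(1). \tag{2}
$$
If also $|m-m'|\to\infty$, every fixed nontrivial integer combination of $1,m,m'$ is eventually nonzero. By Weyl's criterion, $(x,\{mx\},\{m'x\})$ becomes uniform on $[0,1]^3$. Hence, for Riemann integrable $w$,
$$
\int w(x)\,m\,|I_m(x)\cap I_{m'}(x)|\,dx\to\frac23\int w. \tag{3}
$$
This is the factor $2/3$ of the averaged shifted histogram (Scott, 1985).

## 3 Bagging of cross-validated histograms

The estimator is defined as follows.

> For $b=1,\dots,B$:
> 1. Draw $n$ points with replacement from the data. Let $f^*_{b,m}$ be their histogram with $m$ bins.
> 2. Let $\hat m_b$ be the smallest maximizer over $1\le m\le M$ of the criterion $\mathrm{CV}^*$ computed on these points. Put $f_b^*=f^*_{b,\hat m_b}$.
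>
> **Output:** $\hat f^{\rm bag}=B^{-1}\sum_b f_b^*$.

We assume $n^{2/3}\le M\le n$. If $\beta\notin\{0,1\}$, we also assume $M\le n^a$ for some fixed $a<1$.

### 3.1 Selected number of bins and $L^2$ risk

Put $v=\int f^{2\beta}$, $J_r=\int f^{\beta-r}$ and $\tau=29/486$. Define

$$
m_n^\circ=\begin{cases}
\left(\dfrac{2v\,n^2\log n}{(1-\beta)^2(2-3\beta)^2J_1^2}\right)^{1/3}, & 0\le\beta<2/3\ \text{ or }\ \beta>1,\\[3mm]
\left(\dfrac{4v\,n^4\log n}{135\,\tau^2J_2^2}\right)^{1/5}, & \beta=2/3,\\[3mm]
+\infty, & 2/3<\beta\le1,
\end{cases}
$$

and let $m_n=\lfloor\min(M,m_n^\circ)\rfloor$.

**Theorem 1.** *We have $\mathbb E|\hat m_1/m_n-1|\to0$ and $\mathbb P(\hat m_1=\hat m_2)\to0$. Uniformly in $B\ge1$,*
$$
\mathbb E\|\hat f^{\rm bag}-f\|^2=\Big(\frac23+\frac4{3B}+o(1)\Big)\frac{m_n}{n}.
$$

Thus for $2/3<\beta\le1$ the selector goes to the top of its range. In particular, least squares is consistent if and only if $M=o(n)$. Taking $M=n$ gives the two formulas of the Introduction.

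**Proof.**

**Step 1. Notation and tools.** A resample is described by multinomial weights $W_1,\dots,W_n$ that are independent of the data. We write $\mathbb E_W$ for expectation given the weights of the resamples under consideration. We omit $b$ when there is only one resample, and we put $\delta=m/n$.

Write $U\prec r$ if $(\mathbb E|U|^p)^{1/p}\le C_{p,\varepsilon}n^\varepsilon r$ for all $p\ge1$ and $\varepsilon>0$, uniformly in any indices. In that case $|U|\le n^\varepsilon r$ holds simultaneously for polynomially many indices *with overwhelming probability* (w.o.p.), meaning that the failure probability is $O(n^{-p})$ for every $p$. Such failures can be ignored in expectations of polynomially bounded variables.

We use two standard inequalities.

- **(T1)** If replacing any one $X_i$ by an independent copy changes $F$ by an amount $\prec r$, then $F-\mathbb E_WF\prec r\sqrt n$. This is Burkholder's inequality for the Doob martingale.
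- **(T2)** For $k\le n$, $\sum_{i\le k}W_i(g(X_i)-\mathbb Eg(X_i))\prec\sqrt n\,\|g\|+\|g\|_\infty$. This follows from Bernstein's inequality and $\max_iW_i\prec1$.

In particular, $\|f_m^*-f_m\|_\infty\prec\sqrt\delta$ for $m\le n$.

Let $s_r=n^{-1}\sum_iW_i^r$. Let $\omega_r$ be the $r$th moment of the Poisson(1) law, so that $\omega_2=2$, $\omega_3=5$ and $\omega_4=15$. Let $W'$ be the weights of a second resample. Applying (T1) to the bootstrap draws shows that
$$
s_r-\omega_r,\qquad \frac1n\sum_iW_iW_i'-1,\qquad \frac1n\#\{i:W_i=1\}-e^{-1}
$$
are all $\prec n^{-1/2}$. Call the weights *typical* if these quantities are at most $n^{-1/3}$ in absolute value, for the finitely many $r$ used below. The weights are typical w.o.p. Coincidences between pairs of draws are pairwise independent, so we also have $s_2-2=O_P(n^{-1/2})$.

**Step 2. The mean of the criterion.** If $\beta\in\{0,1\}$, set $a=9/10$. Define
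$$
G_\delta(t)=t\,\ell(t-\delta)-\frac{t^{1+\beta}}{1+\beta},\qquad G_\delta(0)=0,\qquad \psi=G_0 .
$$
Then $\psi'=\ell$ and $\psi''(t)=t^{\beta-1}$. For $\beta=0$, replace the value $G_\delta(\delta)=-\infty$ by a constant $-A\le0$, to be chosen in Step 4.

Changing $n-1$ to $n$ alters $n\mathrm{CV}^*(m)$ by an amount $\prec1$. Up to this error,
$$
n\mathrm{CV}^*(m)=n\int G_\delta(f_m^*).
$$
The one exception is $\beta=0$ with some bin count equal to one, when the left side is $-\infty$. W.o.p. this does not happen for any $m\le n^a$.

Fix an integer $K\ge\max(4,\beta,1/(1-a))$, typical weights, and $\delta\le\frac14\inf f$. On a given bin, let $y$ and $\mu$ be the values of $f_m^*$ and $f_m$. Given the weights, $y/\delta$ is a weighted sum of independent Bernoulli$(\mu/m)$ variables. Thus $y$ has mean $\mu$ and $r$th cumulant
$$
\delta^{r-1}\mu\,\big(\omega_r+O(\eta_m)\big),\qquad \eta_m=\frac1m+\max_{r\le2K}|s_r-\omega_r| .
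$$
In particular $\mathbb E_W(y-\mu)^{2K}=O(\delta^K)$.

The function $G_\delta(t)$ is jointly smooth for $t\in[\frac12\inf f,\,2\sup f]$, and $|G_\delta(y)|\le C(1+y)^{\beta+2}$. So $G_\delta(y)$ differs from its Taylor polynomial of degree $2K-1$ at $\mu$ by at most $C(y-\mu)^{2K}$. Expressing moments through cumulants gives
$$
\mathbb E_WG_\delta(y)=\exp\Big(\mu\sum_{r\ge2}\frac{\omega_r\delta^{r-1}}{r!}\partial_t^r\Big)G_\delta(t)\Big|_{t=\mu}+O(\delta^K+\delta\eta_m),
$$
where the main term is expanded in $\delta$ and truncated before $\delta^K$. The operator is
$$
1+\delta\mu\partial^2+\delta^2\big(\tfrac56\mu\partial^3+\tfrac12\mu^2\partial^4\big)+\delta^3\big(\tfrac58\mu\partial^4+\tfrac56\mu^2\partial^5+\tfrac16\mu^3\partial^6\big)+\cdots,
$$
and it acts on
$$
G_\delta(t)=\psi(t)-\delta t^\beta+\tfrac{\delta^2}2(\beta-1)t^{\beta-1}-\tfrac{\delta^3}6(\beta-1)(\beta-2)t^{\beta-2}+\cdots.
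$$
For $r\ge1$, the coefficient of $\delta^r$ is $c_r\mu^{\beta+1-r}$, where $c_r$ depends only on $\beta$. We find
$$
c_1=1-1=0,\qquad c_2=(\beta-1)\Big[\frac56+\frac{\beta-2}2-\beta+\frac12\Big]=-\frac{(1-\beta)(2-3\beta)}6,
$$
$$
c_3=(\beta-1)(\beta-2)\Big[\frac58+\frac{5(\beta-3)}6+\frac{(\beta-3)(\beta-4)}6-\frac{5\beta}6-\frac{\beta(\beta-3)}2+\frac{\beta-1}2-\frac16\Big].
$$
At $\beta=2/3$ this gives $c_3=-\tau$. The identity $c_1=0$ is the cancellation caused by ties. On the original sample one would have $\omega_2=1$ and $c_1=-1/2$.

Integrating and using (1), we obtain
$$
n\,\mathbb E_W\!\int G_\delta(f_m^*)=n\int\psi(f_m)+D(m)+O(n\delta^K+m\eta_m),\qquad D(m)=n\sum_{r=2}^{K-1}c_rJ_{r-1}\delta^r. \tag{4}
$$

**Step 3. The fluctuations of the criterion.** Define the degenerate kernel
$$
H_m(x,x')=m\sum_j(mp_j)^{\beta-1}\big(\mathbf 1_{I_{m,j}}(x)-p_j\big)\big(\mathbf 1_{I_{m,j}}(x')-p_j\big).
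$$
Expanding the product gives
$$
H_m(x,x')=m f_m(x)^{\beta-1}\,\mathbf 1\{x'\in I_m(x)\}+O(1). \tag{5}
$$
Put
$$
Y_m=\frac1{n\sqrt m}\sum_{i<k}W_iW_kH_m(X_i,X_k),\qquad L(g)=\sum_iW_i\big[\ell(g(X_i))-\mathbb E\,\ell(g(X_i))\big].
$$
With $e_m=f_m^*-f_m$, we have the identities
$$
n\int\ell(f_m)e_m=L(f_m),\qquad \frac n2\int f_m^{\beta-1}e_m^2=\sqrt m\,Y_m+\frac1{2n}\sum_iW_i^2H_m(X_i,X_i). \tag{6}
$$

Let $m\le n^a$ and $R_m=n\int G_\delta(f_m^*)-L(f_m)-\sqrt m\,Y_m$. Write $y_j,\mu_j$ for the values of $f^*_m,f_m$ on bin $j$. Then $R_m$ is the diagonal term of (6) plus $\delta^{-1}\sum_j\rho_j(y_j)$, where
$$
\rho_j(t)=G_\delta(t)-\ell(\mu_j)(t-\mu_j)-\tfrac12\mu_j^{\beta-1}(t-\mu_j)^2 .
$$
Near $\mu_j$ we have $|\rho_j'(t)|\le C(\delta+(t-\mu_j)^2)$, and $(y_j-\mu_j)^2\prec\delta\le n^{a-1}$. Replacing $X_i$ moves at most two of the $y_j$, each by $\delta W_i$, and changes the diagonal term by $O(\delta W_i^2)$. Hence it changes $R_m$ by an amount $\prec\delta$. By (T1),
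$$
R_m-\mathbb E_WR_m\prec m/\sqrt n,
$$
and $\mathbb E_WR_m$ is given by (4).

Next, $\int\psi(f)-\int\psi(f_m)\asymp\Delta_m$, because $\int\ell(f_m)(f-f_m)=0$ and $\psi''\asymp1$ on $[\inf f,\sup f]$. By (T2), $L(f_m)-L(f)\prec\sqrt{n\Delta_m}+1$. W.o.p. this difference is bounded by an arbitrarily small multiple of $n\Delta_m$ plus $n^{1/4}$.

Put $\Xi(m)=n\mathrm{CV}^*(m)-n\int\psi(f)-L(f)$, which has the same maximizers as $\mathrm{CV}^*$. Note that $m/\sqrt n\le n^{-(1-a)/2}\sqrt m$ and that $m_n\ge n^{2/3}$ for large $n$. Collecting the estimates, we get w.o.p., for all $m\le n^a$,
$$
\Xi(m)=D(m)+\sqrt m\,Y_m-\Lambda_m+O(\sqrt{m+m_n}),\qquad cn\Delta_m\le\Lambda_m\le Cn\Delta_m. \tag{7}
$$
By (1), $\Lambda_m=O(\sqrt{m_n})$ when $m\ge m_n/2$.

**Step 4. The range $n^{9/10}<m\le n$.**

- *Least squares.* Here $G_\delta(t)=t^2/2-\delta t$, and $H_m(x,x)=m+O(1)$. The identities (6) therefore give (7) directly for all $m\le n$, with $D(m)$ redefined as $(s_2/2-1)m$. We use this version when $\beta=1$. It satisfies $\max_{m\le M}|D(m)|=O_P(\sqrt M)$.

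- *Likelihood.* Since $c_2<0$, formula (4) with $A=0$ yields $\delta_0>0$ such that, for typical weights and $\delta\le\delta_0$,
$$
n\,\mathbb E_W\!\int G_\delta(f_m^*)\le n\int\psi(f)-c\,\frac{m^2}n+O(n^{2/3}). \tag{8}
$$
Increasing $A$ preserves this bound. For $\delta_0\le\delta\le1$, bin $j$ has count one with conditional probability at least $\#\{i:W_i=1\}\,p_j(1-p_j)^n\ge c$. Thus $\mathbb E_WG_\delta(y)\le C-cA$, and a large $A$ extends (8) to all $m\le n$.

  Replacing one observation changes $n\int G_\delta(f_m^*)$ by an amount $\prec n/m$. By (T1), its fluctuation is $\prec n^{3/5}$ when $m>n^{9/10}$. So w.o.p. $\Xi(m)\le-cn^{4/5}$ for all such $m$. On the other hand, (7) and the bound $Y_m\prec1$ of Lemma 1 below give $\Xi(\lceil n^{2/3}\rceil)\ge-\sqrt n$ w.o.p. Hence $\hat m\le n^{9/10}$ w.o.p., and we may assume $M\le n^{9/10}$.

From now on, (7) holds on the whole search range.

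**Step 5. The selected number of bins.** Let $\sigma^2=4v/3$, and let $Y'_m$ be the analogue of $Y_m$ for a second resample. The following lemma is proved in the Appendix.

**Lemma 1.** *We have $Y_m\prec1$ for $m\le n$. For every $\gamma>0$ there is $c>0$ such that, for large $n$ and each interval of integers $T\subset[\sqrt n,n]$ with $|T|\ge n^{1/4}$, with probability at least $1-n^{-c}$,*
$$
\Big|\max_{m\in T}Y_m-\sigma\sqrt{\log|T|}\Big|\le\gamma\sqrt{\log n},\qquad \max_{m\in T}\frac{Y_m+Y'_m}2\le0.9\,\sigma\sqrt{\log|T|}.
$$

We show that $\hat m/m_n\to1$ in $L^1$. We also show that, for some deterministic interval $T$ as in the lemma,
$$
\mathbb P\big(\hat m\in T,\ Y_{\hat m}\ge0.95\,\sigma\sqrt{\log|T|}\big)\to1. \tag{9}
$$
For $m<\sqrt n$, the noise $\sqrt m\,Y_m\prec n^{1/4}$ is absorbed by the error term in (7).

*(A) The case $\beta\notin(2/3,1)$.* Let $u_n=\sigma\sqrt{m_n\log m_n}$. Let $q=3$ if $\beta=2/3$, and $q=2$ otherwise. For $\beta\neq1$, uniformly over the search range,
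$$
D(tm_n)=-(1+o(1))\,\theta_nt^qu_n,\qquad \theta_n=\frac{|c_q|J_{q-1}\,m_n^q}{n^{q-1}u_n}.
$$
The constants in $m_n^\circ$ are those for which $m_n\sim m_n^\circ$ gives $\theta_n\to1/(2q)$. Passing to a subsequence, we may assume one of two situations:

- $M>m_n$ and $\theta_n\to\theta=1/(2q)$;
- $M=m_n$ and $\theta_n\to\theta\in[0,1/(2q)]$.

By Step 4, $\beta=1$ belongs to the second situation with $\theta=0$. In both situations, $g(t)=\sqrt t-\theta t^q$ has a unique maximum over the allowed values of $t$, at $t=1$.

Apply Lemma 1 to $[\sqrt n,\min(n,t_0m_n)]$ and to $[(1-1/\log n)m_n,m_n]$. For each fixed $t_0\ge1$, (7) gives
$$
\frac{\Xi(tm_n)}{u_n}\le g(t)+o_P(1)\ \text{ uniformly in }t\le t_0,\qquad \frac{\max\Xi}{u_n}\ge g(1)-o_P(1). \tag{10}
$$

Large $t$ occur only in the first situation. There, Lemma 1 shows that with probability $1-O(n^{-c})$ we have $\max\Xi>0$ and $\Xi(tm_n)/u_n\le2\sqrt t-t^q/(4q)$ for all $t\ge1$. Hence $\mathbb P(\hat m>t_0m_n)=O(n^{-c})$ for some fixed $t_0$.

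Moreover, for any $\varepsilon>0$, the bound $Y_m\prec1$ gives w.o.p.
$$
\Xi(m_n)\ge-n^\varepsilon u_n,\qquad \Xi(tm_n)\le\big(n^\varepsilon\sqrt t-t^q/(4q)\big)u_n\quad(t\ge1).
$$
So $\hat m\le n^\varepsilon m_n$ w.o.p. Taking $\varepsilon<c$ yields $\mathbb E[\hat m;\,\hat m>t_0m_n]=o(m_n)$.

Together with (10), this proves $\hat m/m_n\to1$ in $L^1$. Evaluating (7) at $\hat m$ and using the lower bound in (10) proves (9), with $T=[m_n/2,\min(2m_n,n)]$.

*(B) The case $2/3<\beta<1$.* Now $m_n=M$ and $c_2>0$, so $D(M)-D(m)\asymp(M-m)M/n$. Put $w=n/\sqrt M$, which lies in $[\sqrt n,M]$. Lemma 1 on $[M-w/\log n,M]$ gives
$$
\max\Xi\ge D(M)+(1-o_P(1))\,\sigma\sqrt{M\log w}. \tag{11}
$$
If $m<M-w\log n$, then $D(m)\le D(M)-c\sqrt M\log n$, while the noise is uniformly at most $O_P(\sqrt{M\log n})$. So with probability tending to one, $\hat m$ lies in $T=[M-w\log n,M]\cap[\sqrt n,n]$.

On $T$ we have $\Xi(m)\le D(M)+\sqrt m\,Y_m+O(\sqrt M)$. Since $\log|T|\sim\log w$, we also have $\max_TY_m\le(1+o_P(1))\sigma\sqrt{\log w}$. Comparison with (11) gives (9) and $\hat m/M\to1$ in probability. As $\hat m\le M$, the convergence holds in $L^1$.

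**Step 6. Two resamples disagree.** By (9) and the last inequality of Lemma 1, $\mathbb P(\hat m_1=\hat m_2)\to0$.

Given the data, the $\hat m_b$ are independent and identically distributed. The largest atom $\pi_n$ of their conditional law satisfies $\mathbb E\pi_n^2\le\mathbb P(\hat m_1=\hat m_2)$. Thus, for fixed integers $d,a_1,\dots,a_k$ with the $a_b$ not all zero,
$$
\mathbb P\Big(\sum_ba_b\hat m_b=d\Big)\le\mathbb E\pi_n\to0. \tag{12}
$$
In particular, $|\hat m_1-\hat m_2|\to\infty$ in probability.

**Step 7. The risk.** Put $e_{b,m}=f^*_{b,m}-f_m$. Let $\bar f(x)$ be the average of $f$ over $I_m(x)\cap I_{m'}(x)$. Then
$$
\mathbb E_W\big[e_{b,m}(x)e_{b',m'}(x)\big]=\frac sn\Big(\bar f(x)\,mm'\,|I_m(x)\cap I_{m'}(x)|+O(1)\Big), \tag{13}
$$
where $s=s_2$ if $b=b'$, and $s=n^{-1}\sum_iW_iW_i'$ otherwise. As $m,m'\to\infty$, $\bar f\to f$ boundedly almost everywhere.

Replacing $X_i$ changes a histogram by at most $2W_i/n$ in $L^1$. Since $\|e_{b,m}\|_\infty\prec\sqrt{m/n}$, (T1) gives
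$$
\langle e_{b,m},e_{b',m'}\rangle-\mathbb E_W\langle e_{b,m},e_{b',m'}\rangle\prec\frac{\sqrt{\max(m,m')}}n. \tag{14}
$$
This holds simultaneously for all $m,m'$, so we may substitute the selected values. The squared bias is negligible, since $\Delta_{\hat m}\le C/\hat m=o_P(m_n/n)$. By (3) and (12)–(14), in probability,
$$
\frac n{m_n}\|f_1^*-f\|^2\to2,\qquad \frac n{m_n}\langle f_1^*-f,\,f_2^*-f\rangle\to\frac23. \tag{15}
$$

It remains to check uniform integrability. W.o.p., $n\|e_m\|^2\le C(m+m_n)$ for all $m$, by (13) and (14). Also w.o.p., $n\Delta_{\hat m}\le C(\hat m+m_n)$. This follows from $\Xi(\hat m)\ge\Xi(m_n)$ and (7), using $|D(m)|\le Cm$ and $Y_m\prec1$. So the first variable in (15) is w.o.p. at most $C(1+\hat m/m_n)$, which is uniformly integrable by Step 5. Cauchy–Schwarz handles the second variable.

The limits (15) therefore hold in expectation. By exchangeability of the resamples,
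$$
\frac n{m_n}\,\mathbb E\|\hat f^{\rm bag}-f\|^2=\frac2B+\frac23\Big(1-\frac1B\Big)+o(1).\qquad\blacksquare
$$

## 4 Consequences for the experiments

### 4.1 Quality of the estimation

Bourel and Cugliari found BagHist to be usually worse than a single histogram. For the uniform density their tables show a factor of 10 to 14. The same tables give the following values of $n\times\mathrm{MISE}$ for BagHist.

| $n$ | 50 | 100 | 200 | 500 | 1000 |
|---|---|---|---|---|---|
| Uniform | 87.5 | 87.8 | 88.8 | 93.4 | 96.3 |
| Triangular | 30.1 | 33.9 | 33.4 | 33.2 | 34.2 |
| Normal | 5.2 | 5.0 | 4.9 | 4.5 | 4.4 |

A selector that stays near the top of a fixed search range would produce nearly constant rows like these. The comparison is only qualitative. Their criterion and search range are not reported, and only the uniform density satisfies our assumptions.

### 4.2 Variability bands

Let $\hat l(x)$ and $\hat u(x)$ be the empirical quantiles of $f_1^*(x),\dots,f_B^*(x)$ at levels $\alpha/2$ and $1-\alpha/2$, where $0<\alpha<1$. Bourel and Cugliari measured the proportion of points at which this interval contains $f$, and left its theory open. We consider the continuous version of that proportion,
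$$
\mathcal C_n=\int_0^1\mathbf 1\{\hat l(x)\le f(x)\le\hat u(x)\}\,dx .
$$
Let $S$ be the Slepian process, that is, the centered Gaussian process on $[0,1]$ with covariance $1-|u-u'|$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
$$
V=\int_0^1\Phi(S(u))\,du,\qquad \zeta(z)=\int_0^z\big(1-\tfrac13e^{-t^2/2}\big)^{-1/2}dt .
$$

**Theorem 2.** *Suppose that $B\to\infty$ and $m_n=o(n)$, the latter being automatic unless $\beta=1$. Then $\mathcal C_n$ converges in probability to*
$$
\kappa(\alpha)=\mathbb P(\alpha/2\le V\le1-\alpha/2),
$$
*which does not depend on $f$, $\beta$ or $M$. With $z=\Phi^{-1}(1-\alpha/2)$,*
$$
\kappa(\alpha)\ge2\Phi(\zeta(z))-1>1-\alpha .
$$

For $\alpha=0.05$ one has $\zeta(z)>2.2$, so $\kappa(0.05)>0.972$. The intervals cover $f$ itself because the ties force undersmoothing.

**Proof.**

**Step 1. Joint signs.** Fix $k$. Let $\lambda(m_1,\dots,m_k)$ be the Lebesgue measure of
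$$
\{x:\ f^*_{b,m_b}(x)\le f(x)\text{ for all }b\le k\}.
$$
If all $m_b\ge m_n/2$, replacing one observation changes $\lambda$ by at most $4k/m_n$. By (T1), $\lambda-\mathbb E_W\lambda\prec n^{-1/6}$, simultaneously for all such tuples.

Now take deterministic sequences of typical weights and of integers $m_b\sim m_n$, such that each fixed nontrivial integer combination of the $m_b$ is eventually nonzero. Let $x$ be a point where $f$ is differentiable, as almost every point is. Given the weights, the vector
$$
\Big(\frac{f^*_{b,m_b}(x)-f(x)}{\sqrt{f(x)m_n/n}}\Big)_{b\le k}
$$
is a sum of independent vectors. Its mean is $O(n^{1/2}m_n^{-3/2})\to0$, and its Lyapunov ratio is $O(\sqrt{m_n/n})\to0$.

By (2) and (13), its covariance matrix is within $o(1)$ of that of $(S(u_b)+N_b)_{b\le k}$. Here $u_b=\{m_bx\}$, and the $N_b$ are standard normal, independent of each other and of $S$. The latter matrix dominates the identity. By the central limit theorem and the symmetry of $S$, the probability that all coordinates are nonpositive is
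$$
\mathbb E\prod_{b\le k}\Phi(S(u_b))+o(1).
$$
By Weyl's criterion, $(u_1,\dots,u_k)$ becomes uniform on $[0,1]^k$ as $x$ ranges over $[0,1]$. Integrating in $x$ gives $\mathbb E_W\lambda\to\mathbb EV^k$.

By Theorem 1 and (12), every subsequence has a further subsequence along which the random weights and the $\hat m_b$ almost surely have the properties just assumed. Hence $\lambda(\hat m_1,\dots,\hat m_k)\to\mathbb EV^k$ in probability. The same proof applies with strict inequalities.

**Step 2. The limit.** Let $V_n(x)$ and $V_n^-(x)$ be the proportions of indices $b\le B$ with $f_b^*(x)\le f(x)$ and $f_b^*(x)<f(x)$, respectively. By Step 1 and exchangeability, $\int V_n^k$ and $\int(V_n^-)^k$ tend to $\mathbb EV^k$ in probability for every $k$. So the laws of $V_n$ and $V_n^-$ under Lebesgue measure converge weakly, in probability, to the law of $V$.

This law has no atoms. Indeed, $\bar S=(S(0)+S(1))/2$ satisfies $\operatorname{Cov}(\bar S,S(u))=\operatorname{Var}\bar S=1/2$. Thus $\bar S$ is independent of $S-\bar S$, and $V$ is strictly increasing in $\bar S$.

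The interval misses $f(x)$ exactly when $V_n(x)<\alpha/2$ or $V_n^-(x)\ge1-\alpha/2$, and these two cases are disjoint. Therefore $\mathcal C_n\to\kappa(\alpha)$.

**Step 3. The lower bound.** We use the concave function $\varphi\circ\Phi^{-1}$, in the spirit of Bakry and Ledoux (1996). Represent $S(u)$ as the integral of white noise over $[u-1,u]$. Keep only finitely many coordinates of the noise in an orthonormal basis, so that $V$ is a smooth function of a standard Gaussian vector. Put
$$
\Theta=\Phi^{-1}(V),\qquad F(u)=\int_0^u\varphi(S(t))\,dt,\qquad s=F(1).
$$
Jensen's inequality gives $s\le\varphi(\Theta)$. Bessel's inequality and the bound $|u-u'|\ge|F(u)-F(u')|/\varphi(0)$ give
$$
|\nabla V|^2\le\iint(1-|u-u'|)\,dF(u)\,dF(u')\le s^2-\frac{s^3}{3\varphi(0)} .
$$
The right side increases in $s$ on $[0,\varphi(0)]$. Hence
$$
|\nabla\Theta|^2=\frac{|\nabla V|^2}{\varphi(\Theta)^2}\le1-\tfrac13e^{-\Theta^2/2},
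$$
so $\zeta(\Theta)$ is 1-Lipschitz. It is also odd, and so has median zero. Gaussian isoperimetry gives $\mathbb P(\zeta(\Theta)>t)\le1-\Phi(t)$ for $t\ge0$. By symmetry, $\mathbb P(|\Theta|\le z)\ge2\Phi(\zeta(z))-1$. Letting the number of coordinates tend to infinity completes the proof. $\blacksquare$

## 5 Conclusions

When cross-validation is run on bootstrap samples, the choice of criterion decides whether the bagged histogram is consistent. Least squares loses its penalty, so the search range fixes the bin width. Likelihood keeps a second-order penalty, which gives consistency at the slow rate $(\log n/n)^{1/3}$. In all the consistent cases, the percentile intervals have a universal and conservative mean coverage.

These results are asymptotic. They rest on Gaussian extreme values, so convergence to the constants should be expected to be slow. Densities that approach zero, and bagged frequency polygons, remain to be studied.

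## References

- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Barreiro-Ures, D., Cao, R., Francisco-Fernández, M. and Hart, J. D. (2021). Bagging cross-validated bandwidths with application to big data. *Biometrika* 108.
- Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85.
- Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.
- Binder, H. and Schumacher, M. (2008). Adapting prediction error estimates for biased complexity selection in high-dimensional bootstrap samples. *Stat. Appl. Genet. Mol. Biol.* 7.
- Bourel, M. and Cugliari, J. (2018). Bagging of density estimators. arXiv:1808.03447.
- Bourel, M. and Ghattas, B. (2012). Aggregating density estimators: an empirical study. arXiv:1207.4959.
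- Celisse, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.* 42.
- Chatterjee, S. (2005). A simple invariance theorem. Preprint.
- Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.
- Hall, P. and Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. *Biometrika* 96.
- Janitza, S., Binder, H. and Boulesteix, A.-L. (2016). Pitfalls of hypothesis tests and model selection on bootstrap samples: causes and consequences in biometrical applications. *Biom. J.* 58.
- Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* 9.
- Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13.
- Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis.* Chapman and Hall.
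- Steck, H. and Jaakkola, T. (2003). Bias-corrected bootstrap and model uncertainty. *Adv. Neural Inf. Process. Syst.* 16.

## Appendix: Additional results

**Proof of Lemma 1.** We combine the martingale decomposition of Hall (1984) with Lindeberg's method for a smoothed maximum (Chatterjee, 2005; for martingales, Belloni and Oliveira, 2018).

**Step 1. Covariances.** For typical weights, degeneracy of the kernels gives
$$
\mathbb E_WY_mY_{m'}=(2+o(1))\,\Gamma_{m,m'},\qquad \mathbb E_WY_mY'_{m'}=(\tfrac12+o(1))\,\Gamma_{m,m'},
$$
where $\Gamma_{m,m'}=\mathbb E[H_m(X_1,X_2)H_{m'}(X_1,X_2)]/\sqrt{mm'}$. By (5), as $m,m'\to\infty$,
$$
\Gamma_{m,m'}=\int(f_mf_{m'})^{\beta-1}\,\bar f^{\,2}\,\sqrt{mm'}\;|I_m(x)\cap I_{m'}(x)|\,dx+o(1).
$$
Thus $\Gamma_{m,m}\to v$. By (3), $\Gamma_{m,m'}\to2v/3$ whenever $m'/m\to1$ and $|m-m'|\to\infty$. In that regime
$$
\mathbb E_W(Y_m-Y_{m'})^2\to\frac{4v}3=\sigma^2. \tag{16}
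$$
For the process $(Y+Y')/2$, the corresponding limit is $\frac58\sigma^2$.

**Step 2. Gaussian vectors.** We first prove the two inequalities for centered Gaussian vectors with these covariances. Fix a small $\gamma'>0$. By (16), there is an integer $d$ such that, for large $n$, the mean squared increment lies between $(1-\gamma')\sigma^2$ and $(1+\gamma')\sigma^2$ whenever $m\ge\sqrt n$ and $d\le m'-m\le m/d$.

Partition $T$ into $O(\log n)$ arithmetic progressions of step $d$, each contained in an interval $[k,(1+1/d)k]$. The largest has at least $c|T|/\log n$ elements. On a progression of size $N$, apply the Sudakov–Fernique inequality in both directions against independent Gaussian variables. The expected maximum lies between
$$
\big(\sqrt{1-\gamma'}-o_{N\to\infty}(1)\big)\,\sigma\sqrt{\log N}\qquad\text{and}\qquad\sqrt{1+\gamma'}\,\sigma\sqrt{\log N}.
$$
The variances are bounded. By Gaussian concentration, each maximum is within $\gamma'\sqrt{\log n}$ of its mean, except with probability $O(n^{-c})$. A union bound proves the first inequality. The second follows in the same way, since $\sqrt{5/8}<0.9$.

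**Step 3. Martingale estimates.** Write $Y_m=\sum_k\xi_{k,m}$, where
$$
\xi_{k,m}=\frac{W_k}{n\sqrt m}\,U_{k,m}(X_k),\qquad U_{k,m}(x)=\sum_{i<k}W_iH_m(X_i,x).
$$
These are martingale differences for the filtration $\mathcal F_k$ generated by the weights and $X_1,\dots,X_k$. The function $U_{k,m}$ takes at most $m$ values, so (5) and (T2) give $\|U_{k,m}\|_\infty\prec\sqrt{nm}$. Hence $\xi_{k,m}\prec n^{-1/2}$, and Burkholder's inequality gives $Y_m\prec1$.

Next,
$$
\mathbb E[\xi_{k,m}\xi_{k,m'}\mid\mathcal F_{k-1}]=\frac{W_k^2}{n^2\sqrt{mm'}}\int U_{k,m}U_{k,m'}f .
$$
By (5), replacing $X_i$ changes $U_{k,m}$ by $O(W_i)$ in $L^1$. It therefore changes the integral by an amount $\prec\sqrt{n\max(m,m')}$. For $m,m'\in T$, (T1) gives
$$
\mathbb E[\xi_{k,m}\xi_{k,m'}\mid\mathcal F_{k-1}]-\mathbb E_W[\xi_{k,m}\xi_{k,m'}]\prec\frac1{n\sqrt{\min(m,m')}}\le n^{-5/4}. \tag{17}
$$
The same argument applies when the two factors come from different resamples. So these bounds also hold for the increments of $(Y+Y')/2$.

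**Step 4. Comparison.** For $y\in\mathbb R^T$, put
$$
\operatorname{smax}(y)=\frac1{\log n}\log\sum_{m\in T}n^{y_m},
$$
which lies between $\max y$ and $\max y+1$. Let $\chi$ be any translate of a fixed smooth function rising from 0 to 1 over a unit interval. For each order up to three, the absolute values of the partial derivatives of $\chi\circ\operatorname{smax}$ sum to $O(\log^2n)$.

Starting from $k=n$, replace the vectors $\xi_k=(\xi_{k,m})_{m\in T}$ one at a time by centered Gaussian vectors with covariances $\mathbb E_W[\xi_k\xi_k^\top]$. Given the weights, take these vectors independent of each other and of the data. In the Taylor expansion for each replacement, the first-order terms have mean zero. By (17), the second-order terms differ in expectation by $O(n^{-5/4+\varepsilon})$. The third-order terms contribute $O(n^{-3/2+\varepsilon})$.

Summing over $k$, the expectation of $\chi\circ\operatorname{smax}$ changes by $O(n^{-1/5})$. The Gaussian bounds of Step 2 therefore transfer to $Y$ and $(Y+Y')/2$, with thresholds shifted by at most 2 and probabilities changed by $O(n^{-1/5})$. $\blacksquare$
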